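\documentclass[a4paper,10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbf{E}}
\begin{document}

\title{A Short Analysis of Uniform Sampling for Center-Based Clustering with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ding, Huang, and Yu showed that $k$-center/median/means clustering with
outliers can be solved approximately from a uniform sample, provided that no
optimal cluster is too small. The sample size depends on neither the input size
nor the dimension, and exactly the prescribed number of outliers is discarded.
For $k$-median/means, their analysis estimates the size and the cost of every
sampled cluster and then passes through two auxiliary point sets. In this paper,
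we give a short proof of all four of their theorems. We compare the number of
sampled points in a cluster directly with the cost of the whole sample under the
optimal centers. This random cost then cancels, so it never has to be estimated.
Markov's inequality is the only tail bound we use. The proof also gives smaller
approximation factors, a higher success probability, and a sample size that is
linear rather than quadratic in the inverse of the additive error.
\end{abstract}

\section{Introduction}

In center-based clustering with outliers, one is given $n$ points and may ignore
$z$ of them; the task is to place $k$ centers close to the others. Closeness is
measured by the largest distance ($k$-center), the average distance
($k$-median), or the average squared distance ($k$-means). Constant-factor
approximations are known for all three objectives~\cite{CKMN,Chen,KLS}, but they
are expensive on large inputs. An obvious remedy is to run such an algorithm on a
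small uniform sample.

For clustering without outliers, this approach was analyzed by Mishra
{\em et al.}~\cite{MOP} and by Czumaj and Sohler~\cite{CS}, with an additive
error in the cost. Meyerson {\em et al.}~\cite{MCP} studied it under the
assumption that all optimal clusters are large. More recently, Huang
{\em et al.}~\cite{HJL} and Carmel and Krauthgamer~\cite{CK} obtained coreset
guarantees for balanced inputs. These two results concern clustering without
outliers, and for general $k$ they need balanced candidate solutions and
well-separated inputs, respectively. In the presence of outliers, large optimal
clusters are exploited by Gupta~\cite{Gupta}, who also samples uniformly, and by
Jiang and Zhou~\cite{JZ}, who filter the input by nearest-neighbor distances.

\subsection{Existing Analysis and Our Main Results}

Our subject is the result of Ding, Huang, and Yu~\cite{DHY}. They consider two
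ways to cluster the sample: open some extra centers, or discard some sampled
points. Their Theorems~1 and~2 treat these two variants for $k$-center. Their
Theorems~3 and~4, which account for most of the work, treat $k$-means and extend
to $k$-median.

The analysis in~\cite{DHY} consists of ten lemmas. A two-sided Chernoff bound
controls the size of each sampled cluster, and Hoeffding's inequality then
controls its cost. A ``star shaped transformation'' of the input and of the
sample is used to transfer costs from one to the other, with a separate chain of
estimates for each variant. The later treatment by Huang, Liu, and
Ding~\cite{HLD} follows the same strategy, and we are not aware of a simpler one.

\textbf{Our contributions.} We prove the four theorems, together with the
$k$-median extension, from two short lemmas. The algorithms and assumptions are
unchanged, and Theorems~\ref{th1}--\ref{th4} below imply the theorems with the
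same numbers in~\cite{DHY}. The argument is simpler in three respects.
\begin{enumerate}
\item \emph{One comparison replaces the size and cost estimates.} Only the ratio
of the sampled cost to the number of points sampled from a cluster matters. We
bound this ratio with one exponential moment per cluster.
\item \emph{One computation covers both variants and both exponents.} It needs no
transformed point sets.
\item \emph{The dependence between events is settled in one line.} The events
whose probabilities are multiplied in~\cite{DHY} are not independent, as is also
noted in~\cite{HLD}. Our exponential moment is monotone in the number of sampled
outliers, which justifies the product for every value of the failure parameter.
\end{enumerate}
The resulting numerical improvements are listed in Remark~\ref{rem-km}.

The individual tools are classical. Exponential moments are used as in
Chernoff's method~\cite{Chernoff}, and replacing a ratio by a linear statistic is
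familiar from Fieller's work~\cite{Fieller}. The monotonicity step is the
simplest case of Chebyshev's association inequality. The comparison solution on
the sample, the use of the triangle inequality, and the covering argument for
$k$-center come from~\cite{DHY}. The centroid identity is standard (see,
{\em e.g.},~\cite{Kanungo}), and a sample size linear in the inverse additive
error was obtained without outliers in~\cite{CS}. Our contribution is the
comparison in Lemma~\ref{lem2} and the cancellation that it permits.

\subsection{Preliminaries}

Let $P\subset\mathbb{R}^D$ consist of $n$ points, let $0<z<n$, and write
$\dist(p,H)=\min_{h\in H}\|p-h\|$. For a set of centers $H$, define
\[
\Delta^{-z}_\infty(P,H)=\min_{P'}\max_{p\in P'}\dist(p,H),\qquad
\Delta^{-z}_\ell(P,H)=\min_{P'}\frac{1}{n-z}\sum_{p\in P'}\dist(p,H)^\ell ,
\]
where $P'$ ranges over the subsets of $P$ of size $n-z$. Here $\ell=1$ gives
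$k$-median and $\ell=2$ gives $k$-means. For the objective at hand, fix an
optimal solution with centers $O^*=\{o^*_1,\dots,o^*_k\}$ and clusters
$C^*_1,\dots,C^*_k$. The points of $P_{opt}=\bigcup_j C^*_j$ are the
\emph{inliers}, and the other $z$ points are the \emph{outliers}.

\begin{definition}[Significant Instance~\cite{DHY}]
For $\epsilon_1,\epsilon_2>0$, the instance is
$(\epsilon_1,\epsilon_2)$-significant if $z=\epsilon_2n/k$ and
$|C^*_j|\ge\epsilon_1n/k$ for all $j$.
\end{definition}

Throughout, $P$ is such an instance, $\eta,\delta,\xi\in(0,1)$, and logarithms
are natural. Algorithm~\ref{alg} collects the four algorithms of~\cite{DHY}.
Sampled points are always counted with multiplicity.

\begin{algorithm}[t]
\caption{\textsc{Uniform Sampling with Outliers}~\cite{DHY}}
\label{alg}
\textbf{Input:} An $(\epsilon_1,\epsilon_2)$-significant instance $P$, a sample
size $m$, and $\eta\in(0,1)$.
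\begin{enumerate}
\item Form $S$ by $m$ independent uniform draws from $P$, and set
$b=\frac{\epsilon_2}{k\eta}m$.
\item Apply a $c$-approximation algorithm ($c\ge1$) to $S$ in one of two ways.\\
\textbf{Variant I:} allow $k+\lfloor b\rfloor$ centers and discard no point.\\
\textbf{Variant II:} allow $k$ centers and discard $\lfloor b\rfloor$ points.
\end{enumerate}
\textbf{Output:} The set $H$ of centers found in Step 2.
\end{algorithm}

Let $N$ be the number of outliers in $S$, and put
\[
s=\frac{\epsilon_1}{k}m,\qquad s_j=|S\cap C^*_j|,\qquad
w_j=\frac{|C^*_j|}{n-z},\qquad t=\eta(1-\delta)\frac{\epsilon_1}{\epsilon_2}.
\]
Note that $b=(1-\delta)s/t$. We write $I_j$ for the indicator function of
$C^*_j$ and $\avg(F)$ for the average of a function $F$ over $P_{opt}$; thus
$\avg(I_j)=w_j$. Let $T\subseteq S$ consist of the points kept in Step~2. Set
$u=0$ in Variant~I and $u=b$ in Variant~II, so that
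$|T\cap C^*_j|\ge s_j-u$ in both.

For $k$-center, $r_{opt}$ denotes the optimal radius. For $k$-median/means, let
$f(p)=\|p-o^*_j\|^\ell$ for $p\in C^*_j$ and $f(p)=0$ for outliers. If $N\le b$,
then $O^*$ gives a feasible solution in Step~2: open the sampled outliers as
extra centers in Variant~I, or include them among the discarded points in
Variant~II. Hence, for $k$-center and $k$-median/means respectively, $N\le b$
implies
\begin{equation}\label{feas}
\max_{q\in T}\dist(q,H)\le c\,r_{opt},\qquad\qquad
\sum_{q\in T}\dist(q,H)^\ell\le c\sum_{q\in S}f(q).
\end{equation}

Section~\ref{sec-imp} contains all of the probability. Sections~\ref{sec-kc}
and~\ref{sec-km} derive the theorems, and Section~\ref{sec-ext} covers general
metrics.

\section{Implications of Significant Instance}
\label{sec-imp}

\begin{lemma}\label{lem1}
Let $\theta\ge0$. For each $1\le j\le k$, let $F_j:P\to[0,\infty)$ equal $1$ on
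the outliers and satisfy $\avg(F_j)\le1-\theta w_j$. Then, with probability at
least $(1-\eta)^2$, we have $N\le b$ and
$\prod_{q\in S}F_j(q)<\frac{k}{\eta}e^{-\theta s}$ for all $j$.
\end{lemma}
\begin{proof}
Since $\E[N]=\eta b$, Markov's inequality gives $\Pr[N\le b]\ge1-\eta$. Fix $j$
and let $Y=\prod_{q\in S}F_j(q)$. Given $N$, the $m-N$ sampled inliers are
independent and uniform in $P_{opt}$. So $\E[Y\mid N]=\avg(F_j)^{m-N}$ (with
$0^0=1$), which is nondecreasing in $N$. Therefore
\[
\E[Y\mid N\le b]\le\E[Y]\le\Big(1-\theta\frac{|C^*_j|}{n}\Big)^m\le e^{-\theta s}.
\]
Conditioned on $N\le b$, Markov's inequality shows that
$Y\ge\frac{k}{\eta}e^{-\theta s}$ has probability at most $\eta/k$. A union bound
over $j$, under the same conditioning, finishes the proof.
\qed
\end{proof}

The next lemma compares $s_j$ with the total of a function $g$ over the sample.
Later $g$ will be a multiple of $f$.

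\begin{lemma}\label{lem2}
Suppose that $0<\lambda\le\delta$, $s\ge\frac{2}{\delta\lambda}\log\frac{k}{\eta}$,
and $\gamma:=1-\delta-u/s>0$. Let $g:P\to[0,\infty)$ vanish on the outliers and
satisfy $\avg(g)+\frac{\lambda}{2}\max g\le1$. Then, with probability at least
$(1-\eta)^2$, we have $N\le b$ and
\begin{equation}\label{compare}
s_j-u>\gamma w_j\sum_{q\in S}g(q)\qquad\text{for all }j.
\end{equation}
\end{lemma}
\begin{proof}
Fix $j$, and let $a=\lambda\gamma w_j\le\lambda$ and $F_j=e^{ag-\lambda I_j}$.
For $0\le x<2$ we have $e^x-1\le x/(1-x/2)$, because $i!\ge2^{i-1}$. If
$g\not\equiv0$, then $1-ag/2\ge\avg(g)>0$ pointwise, and so
$e^{ag}-1\le ag/\avg(g)$. Hence $\avg(e^{ag})\le1+a$, which also holds if
$g\equiv0$.

Since $e^{ag}\ge1$, we have $F_j\le e^{ag}-(1-e^{-\lambda})I_j$. Using
$1-e^{-\lambda}\ge\lambda-\lambda^2/2\ge\lambda(1-\delta/2)$, we get
\[
\avg(F_j)\le1+\lambda\gamma w_j-\lambda(1-\delta/2)w_j=1-\theta w_j,
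\qquad\text{where }\theta=\lambda\Big(\frac{\delta}{2}+\frac{u}{s}\Big).
\]
As $\theta s\ge\log\frac{k}{\eta}+\lambda u$, the event of Lemma~\ref{lem1} gives
$N\le b$ and $\prod_{q\in S}F_j(q)<e^{-\lambda u}$ for all $j$. Taking logarithms
and dividing by $\lambda$ yields~\eqref{compare}.
\qed
\end{proof}

\section{Uniform Sampling for $k$-Center Clustering with Outliers}
\label{sec-kc}

In Variant~I we use Gonzalez's algorithm~\cite{Gonzalez}. Given a finite set in
a metric space and an integer $K$, it returns at most $K$ centers whose covering
radius is at most twice that of any $K$ points of the space. Thus $c=2$.

\begin{theorem}\label{th1}
Let $m\ge\frac{k}{\epsilon_1}\log\frac{k}{\eta}$. Variant~I with Gonzalez's
algorithm returns at most $k+b$ centers, and
$\Delta^{-z}_\infty(P,H)\le4r_{opt}$ with probability at least $(1-\eta)^2$.
\end{theorem}

\begin{theorem}\label{th2}
Let $t>1$ and $m\ge\frac{2k}{\delta^2\epsilon_1}\log\frac{k}{\eta}$. The $k$
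centers returned by Variant~II satisfy $\Delta^{-z}_\infty(P,H)\le(c+2)r_{opt}$
with probability at least $(1-\eta)^2$.
\end{theorem}

\begin{remark}
At the threshold sample size in Theorem~\ref{th1}, we have
$b=\frac{1}{\eta}\frac{\epsilon_2}{\epsilon_1}\log\frac{k}{\eta}$, as
in~\cite{DHY}. Theorem~\ref{th2} is stated there for the larger value
$m=\frac{3k}{\delta^2\epsilon_1}\log\frac{2k}{\eta}$.
\end{remark}

\begin{proof}[of Theorems~\ref{th1} and~\ref{th2}]
With probability at least $(1-\eta)^2$, we have $N\le b$ and $s_j>u$ for all $j$.
For Theorem~\ref{th1}, this is Lemma~\ref{lem1} with $F_j=1-I_j$ and $\theta=1$:
each product is less than $1$, so some factor is $0$. For Theorem~\ref{th2}, it
is Lemma~\ref{lem2} with $g\equiv0$ and $\lambda=\delta$; here
$\gamma=(1-\delta)(1-1/t)>0$.

On this event, each $C^*_j$ contains a point $q_j\in T$. By~\eqref{feas}, every
$p\in C^*_j$ satisfies
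$\dist(p,H)\le\|p-q_j\|+\dist(q_j,H)\le(2+c)r_{opt}$.
\qed
\end{proof}

\section{Uniform Sampling for $k$-Median/Means Clustering with Outliers}
\label{sec-km}

\textbf{High-level idea.} Let $X=\sum_{q\in S}f(q)$ be the cost of the sampled
inliers under the optimal centers. By~\eqref{feas}, the kept points have cost at
most $cX$ under $H$. If $o^*_j$ is far from $H$, then each kept point of $C^*_j$
is far from $o^*_j$ or from $H$. Lemma~\ref{lem2} says that the number of these
points is at least a fixed multiple of $w_jX$. So $X$ appears on both sides of
the resulting inequality, and it cancels.

Let $\ell\in\{1,2\}$, and let $\mathcal{L}$ be the largest diameter of an optimal
cluster. In both theorems we assume
\begin{equation}\label{size}
m\ge\max\Big\{\frac{2}{\delta^2},\frac{1}{\delta\xi}\Big\}\,
\frac{k}{\epsilon_1}\log\frac{k}{\eta}.
\end{equation}

\begin{theorem}\label{th3}
With probability at least $(1-\eta)^2$, the centers returned by Variant~I satisfy
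\begin{equation}\label{main}
\Delta^{-z}_\ell(P,H)\le(1+\beta)\,\Delta^{-z}_\ell(P,O^*)+\beta\xi\mathcal{L}^\ell,
\end{equation}
where $\beta=\frac{\ell(1+c)}{1-\delta}$.
\end{theorem}

\begin{theorem}\label{th4}
Let $t>1$. With probability at least $(1-\eta)^2$, the $k$ centers returned by
Variant~II satisfy~\eqref{main} with
$\beta=\frac{\ell(1+c)}{1-\delta}\cdot\frac{t}{t-1}$.
\end{theorem}

\begin{remark}\label{rem-km}
\textbf{(i)} The sample size in~\cite{DHY} is
$\max\{\frac{3}{\delta^2},\frac{1}{2\xi^2(1-\delta)}\}\frac{k}{\epsilon_1}\log\frac{2k}{\eta}$.
It satisfies~\eqref{size}, since the maximum of these two numbers is at least
their geometric mean, which exceeds $\frac{1}{\delta\xi}$.
\textbf{(ii)} The guarantee in~\cite{DHY} is
$(\ell+\beta_0)\Delta^{-z}_\ell(P,O^*)+\beta_0\xi\mathcal{L}^\ell$ with
probability $(1-\eta)^3$. For $k$-means,
$\beta_0=(4+4c)\frac{1+\delta}{1-\delta}$, and for $k$-median,
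$\beta_0=(1+c)\frac{1+\delta}{1-\delta}$; both are multiplied by $\frac{t}{t-1}$
in Variant~II. In all four cases $\beta_0=\ell(1+\delta)\beta$, so
Theorems~\ref{th3} and~\ref{th4} imply these statements.
\textbf{(iii)} For fixed $\delta$, $\eta$, and $\epsilon_2/\epsilon_1$, the
number of extra centers needed in Variant~I drops from $O(\xi^{-2}\log 2k)$ to
$O(\xi^{-1}\log 2k)$.
\end{remark}

\subsection{Proof of Theorems~\ref{th3} and~\ref{th4}}

The number $\gamma=1-\delta-u/s$ equals $1-\delta$ in Variant~I and
$(1-\delta)(1-1/t)$ in Variant~II. In both cases $\gamma>0$ and
$\beta=\ell(1+c)/\gamma$.

We have $\avg(f)=\Delta^{-z}_\ell(P,O^*)$. Each $o^*_j$ lies in the convex hull
of $C^*_j$, since otherwise projecting it onto the hull would lower the cost.
Hence $f\le\mathcal{L}^\ell$. Put $V=\avg(f)+\xi\mathcal{L}^\ell$ and write
$f=Vg$, taking $g\equiv0$ if $V=0$. By~\eqref{size}, Lemma~\ref{lem2} applies to
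$g$ with $\lambda=\min\{\delta,2\xi\}$. So, with probability at least
$(1-\eta)^2$, we have $N\le b$ and
\begin{equation}\label{kappa}
\kappa:=\min_j\frac{|T\cap C^*_j|}{w_j}>\gamma\sum_{q\in S}g(q)\ge0.
\end{equation}

Assume this event, and let $d_j=\dist(o^*_j,H)$. For $q\in C^*_j$, the triangle
inequality and $(x+y)^\ell\le\ell(x^\ell+y^\ell)$ give
$d_j^\ell\le\ell\big(f(q)+\dist(q,H)^\ell\big)$. Summing over the kept inliers
and using~\eqref{feas} and~\eqref{kappa}, we obtain
\[
\kappa\sum_{j}w_jd_j^\ell
\;\le\;\ell\sum_{q\in T}\big(f(q)+\dist(q,H)^\ell\big)
\;\le\;\ell(1+c)V\sum_{q\in S}g(q)
\;\le\;\kappa\beta V .
\]
Since $\kappa>0$, it follows that $\sum_jw_jd_j^\ell\le\beta V$.

Finally, assign all of $C^*_j$ to a center $h_j\in H$ nearest to $o^*_j$. Then
\begin{equation}\label{assign}
\sum_{p\in C^*_j}\|p-h_j\|^\ell\le\sum_{p\in C^*_j}f(p)+|C^*_j|\,d_j^\ell .
\end{equation}
For $\ell=1$ this is the triangle inequality. For $\ell=2$ it is the centroid
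identity: $o^*_j$ is the mean of $C^*_j$, so the cross terms sum to zero. Summing
over $j$ and dividing by $n-z$ gives
$\Delta^{-z}_\ell(P,H)\le\avg(f)+\beta V$, which is~\eqref{main}.
\qed

\section{Extensions to General Metrics}
\label{sec-ext}

Now let $P$ be a finite metric space, with centers chosen from $P$.
Section~\ref{sec-imp} uses no geometry, and Section~\ref{sec-kc} uses only the
triangle inequality, so both are unchanged. In Section~\ref{sec-km}, Euclidean
structure was used twice.

The first use was the bound $f\le\mathcal{L}^\ell$, which is trivial if the
optimal cost is zero. Otherwise, optimality forces the centers to be distinct
inliers: a repeated center could be moved to an inlier of positive cost, and a
discarded center could be exchanged for such an inlier. Thus $o^*_j\in C^*_j$,
and the bound holds. The second use was~\eqref{assign} for $\ell=2$, which
remains true if its right side is doubled. Hence Theorems~\ref{th3}
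and~\ref{th4} hold as stated for metric $k$-median, and with the right side
of~\eqref{main} doubled for metric $k$-means.

The subroutine in Step~2 may be $c$-approximate only against centers chosen from
$S$. In that case, move each $o^*_j$ in the comparison solution to its nearest
point of $S$. This at most doubles its distance to any sampled point.
So~\eqref{feas} and the theorems hold with $c$ replaced by $2^\ell c$, or by $2c$
in Theorem~\ref{th2}. Theorem~\ref{th1} is unaffected.

\section{Future Work}

Lemma~\ref{lem2} applies to any bounded nonnegative cost, after scaling. It may
therefore be useful for projective clustering with outliers, a direction raised
in~\cite{DHY}. What is missing there is a substitute for the geometric step,
since a single sampled point does not determine the position of a subspace.

\end{document}
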